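\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Card}{\operatorname{Card}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\finish}{\hfill$\square$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}

\begin{document}
\title{\bf Sharp covering numbers for bounded variation functions\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact exponent of the $\ve$-entropy in ${\bf L}^1$ of the functions on $[0,L]^n$ that are bounded by $M$ and have total variation at most $V$, in the range where its main term is superpolynomial and subexponential in $n$. With $\kappa=L^2V^2/(2\pi\ve^2)$ and $\ve<ML^n/8$, the entropy is $\log_2(ML^n/\ve)+(n/\kappa)^{(1+o(1))\kappa}$ whenever $\kappa\to\infty$ and $\kappa/n\to0$.
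\end{abstract}

\section{Introduction}

The number of bits needed to describe the members of a class of functions to a given accuracy governs rates of estimation in statistics and the cost of numerical approximation. It is measured by the $\ve$-entropy of Kolmogorov and Tikhomirov \cite{KT}.

\begin{definition}
For a totally bounded subset $E$ of a metric space $X$, let $\mathcal N_\ve(E\,|\,X)$ be the least number of sets of diameter at most $2\ve$ that cover $E$. The $\ve$-entropy of $E$ is
\[
\mathcal H_\ve(E\,|\,X)=\log_2\mathcal N_\ve(E\,|\,X).
\]
\end{definition}

The order of the $\ve$-entropy of Sobolev balls goes back to Birman and Solomyak \cite{BS}. Explicit estimates for bounded variation functions of one variable are given in \cite{BKP}, and for generalized variation and metric space targets in \cite{CDN}. In several variables, Dutta and Nguyen \cite{DN} studied the class $\mathcal F_{[L,M,V]}$ of functions on $[0,L]^n$ that are bounded by $M$ and have total variation at most $V$. For $0<\ve<ML^n/8$ they proved
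\begin{equation}\label{DN}
\frac{\log_2e}{8}\left\lfloor\frac{LV}{2^{n+2}\ve}\right\rfloor^n
\le \mathcal H_\ve\big(\mathcal F_{[L,M,V]}\,\big|\,{\bf L}^1\big)
\le \frac{8}{\sqrt n}\Big(\frac{4\sqrt nLV}{\ve}\Big)^n+\Big(\frac{2^{n+7}V}{M}+8\Big)\Big(\frac{ML^n}{8\ve}\Big)^n .
\end{equation}
This gives the order $\ve^{-n}$ in a fixed dimension. In high dimension the two sides are far apart. When $1\le LV/\ve\le\sqrt n$, the left side is zero and the right side exceeds $n^{n/2}$.

This range of parameters is often called preasymptotic. For isotropic ${\bf L}^2$ Sobolev spaces, K\"uhn, Mayer and Ullrich \cite{KMU} determined the order of the approximation numbers there by counting lattice points. For sets of bounded perimeter, the closest results come from learning theory. Klivans, O'Donnell and Servedio \cite{KOS} showed that a set of Gaussian surface area $\Gamma$ can be approximated to accuracy $\ve$ by a polynomial of degree $O(\Gamma^2/\ve^4)$. Pesenti, Slot and Wiedmer \cite{PSW} lowered the degree for the ${\bf L}^1$-distance to $\Gamma^2/\ve^2$, up to a logarithmic factor. Such bounds indicate the order of the exponent of $n$ in the entropy, but not its value.

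In the present paper we close the gap in \eqref{DN} at the level of the exponent. We show that
\begin{equation}\label{intro}
\mathcal H_\ve\big(\mathcal F_{[L,M,V]}\,\big|\,{\bf L}^1\big)
=\log_2\frac{ML^n}{\ve}+\Big(\frac n\kappa\Big)^{(1+o(1))\kappa},
\qquad \kappa=\frac{L^2V^2}{2\pi\ve^2},
\end{equation}
as $\kappa\to\infty$ and $\kappa/n\to0$, with no further relation between $\kappa$ and $n$. Once $\kappa$ is comparable to $n$, the entropy is at least exponential in $n$. We do not determine the sharp constant in that remaining range, which includes the limit $\ve\to0$ in a fixed dimension.

The constant $2\pi$ first appears in an estimate for bounded $\kappa$ (Lemma \ref{base}). Its proof adapts the decomposition of polynomials into almost Gaussian ones due to De and Servedio \cite{DS} (see also \cite{Ka,HMP,J}), and combines it with Stein's method \cite{NP} and the dual form of Pisier's inequality \cite{P}. That argument gives no control as $\kappa$ grows. The main new ingredient is a tensorization principle (Lemma \ref{merge}). Roughly, the logarithm of the number of bits needed to describe a random function is subadditive over blocks of variables, and the approximation errors of the blocks do not add up. This carries the sharp constant from bounded $\kappa$ to all $\kappa=o(n)$. The precise form of \eqref{intro} is Theorem \ref{main} in Section 3.

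\section{Notations and preliminaries}

The following notation is used throughout.
\begin{itemize}
\item $\log$ is the natural logarithm. The letters $C,c$ denote positive absolute constants, and $C_\delta$, $C_j$, etc.\ denote constants depending only on the subscripts.
\item $\T^n=(\R/2\Z)^n$ carries the uniform probability measure. Its ${\bf L}^r$ norm is $\|\cdot\|_r$ and its ${\bf L}^2$ inner product is $\langle\cdot,\cdot\rangle$.
\item $E_j$ is the space of real trigonometric polynomials $\sum_{|\alpha|^2=j}\hat f(\alpha)e^{i\pi\alpha\cdot x}$, $\alpha\in\Z^n$. Thus $-\Delta=\pi^2j$ on $E_j$.
\item $\mathcal P_d=E_0\oplus\dots\oplus E_d$, and $\Pi_d$ is the orthogonal projection onto $\mathcal P_d$. At most $(2n+1)^d$ vectors $\alpha\in\Z^n$ satisfy $\sum|\alpha_i|\le d$, so $\dim\mathcal P_d\le(2n+1)^d$.
\item $P_t=e^{t\Delta}$, so that $P_tu(x)=\E\,u(x+\sqrt{2t}\,Z)$ for a standard Gaussian vector $Z$.
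\item $\gamma_d$ is the standard Gaussian measure on $\R^d$.
\item For $S\subset\{1,\dots,n\}$, an $S$-slice of $u$ is a function $u(\cdot,z)$ obtained by freezing the variables $z$ outside $S$.
\end{itemize}

\begin{definition}
The total variation of an integrable function $u$ on $(0,1)^n$ or $\T^n$ is
\[
|Du|=\sup\Big\{\int u\,\dv X~\Big|~X\text{ is a }\mathcal C^1_c\text{ vector field},\ |X|\le1\Big\}.
\]
We write $u\in BV$ if $|Du|<\infty$.
\end{definition}

Even reflection extends a function from $(0,1)^n$ to $\T^n$ and preserves its ${\bf L}^r$ norms and its total variation. Besides the coarea formula and other basic properties of $BV$ functions \cite{AFP}, we use three known inequalities. They are taken from \cite{W} (after tensorization), \cite{BM} and \cite{M} respectively.

\begin{theorem}\label{known}
\begin{itemize}
\item[(a)] If $f\in\mathcal P_d$ and $r\ge2$, then $\|f\|_r\le(r-1)^{d/2}\|f\|_2$.
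\item[(b)] If $A\subset(0,1)^n$ has measure $p\le1/2$, then $|D\mathbf 1_A|\ge c\,p\sqrt{\log(1/p)}$.
\item[(c)] If two Borel sets $A,B\subset\R^d$ are at distance at least $r$, then $\gamma_d(A)\gamma_d(B)\le e^{-r^2/4}$.
\end{itemize}
\end{theorem}

The first two estimates in the next lemma are the torus versions of those in \cite{Le,KOS}.

\begin{lemma}\label{elem}
Let $u\in BV(\T^n)$ with $|u|\le1$, and let $S$ be a uniformly random set of $n/b$ coordinates, where $b$ divides $n$. Then
\[
\|u-P_tu\|_1\le2\sqrt{t/\pi}\,|Du|,\qquad
\|u-\Pi_du\|_2^2\le\frac{|Du|}{\sqrt d},\qquad
\E_S\int|D(u(\cdot,z))|\,dz\le\frac{|Du|}{\sqrt b}.
\]
\end{lemma}
\pf For $p\in\R^n$ one has $\E|\sqrt{2t}\,Z\cdot p|=2\sqrt{t/\pi}\,|p|$ and $\E_S(\sum_{i\in S}p_i^2)^{1/2}\le|p|/\sqrt b$. This gives the first and third estimates for smooth $u$. They extend to $BV$ by mollification, lower semicontinuity and Fatou's lemma. For the second, take $t=1/(\pi^2d)$ and use
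\[
(1-e^{-1})\|u-\Pi_du\|_2^2\le\langle u,u-P_tu\rangle\le 2\pi^{-3/2}|Du|/\sqrt d .
\]
\finish

Let $j\ge2$. Call $f\in E_j$ \emph{reducible} if $\|f\|_2\le1$ and either $f$ depends on one variable, or $f=f'f''$ where $f'\in E_i$ and $f''\in E_{j-i}$, $0<i<j$, depend on disjoint sets of variables. For $g\in E_j$, let $\rho(g)$ be the supremum of $\langle g,f\rangle$ over the reducible $f\in E_j$.

\begin{lemma}\label{contr}
Let $j\ge2$ and $1\le i\le j$. If $g\in E_j$ and $h\in E_i$, then
\[
\big\|\nabla g\cdot\nabla h-\pi^2j\langle g,h\rangle\big\|_2\le C_j\,\rho(g)\|h\|_2 .
\]
\end{lemma}
\pf Assume $\|h\|_2=1$. The function $\nabla g\cdot\nabla h=\frac12(\Delta+\pi^2(i+j))(gh)$ lies in $\mathcal P_{4j}$, has mean $\pi^2j\langle g,h\rangle$, and has no component in $E_{i+j}$. It therefore suffices to bound
\[
\int ghf=\sum_{\alpha+\alpha'+\alpha''=0}\hat g(\alpha)\hat h(\alpha')\hat f(\alpha'')
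\]
by $C_j\rho(g)$ for a unit vector $f\in E_l$ with $1\le l\le4j$ and $l\ne i+j$.

Consider first the terms in which some coordinate $r$ lies in the supports of all three frequencies. Let $g^r$ be the part of $g$ with $\alpha_r\neq0$. It is an orthogonal sum of at most $2j$ terms of the form $\cos(\pi mx_r)g'$ or $\sin(\pi mx_r)g'$, with $g'$ independent of $x_r$. Each term is a multiple of a reducible function, so $\|g^r\|_2\le C_j\rho(g)$. Replace all Fourier coefficients by their moduli and apply H\"older's inequality and Theorem \ref{known}(a). The terms in question contribute at most
\[
C_j\sum_r\|g^r\|_2\|h^r\|_2\|f^r\|_2\le C_j\rho(g),
\]
because $\sum_r\|h^r\|_2^2\le i$ and $\sum_r\|f^r\|_2^2\le l$.

In every other term, $\alpha=a+b$, $\alpha'=-a+c$ and $\alpha''=-b-c$ for unique $a,b,c\in\Z^n$ with disjoint supports. Here
\[
|a|^2=\tfrac12(i+j-l)\ne0,\qquad |b|^2=\tfrac12(j+l-i)\ne0 .
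\]
Fix the three support sizes, and let $\sigma\le2j$ be their sum. Colour the coordinates independently and uniformly with three colours. Keep only the terms in which $a,b,c$ are supported in the first, second and third colour respectively. Each term is kept with probability $3^{-\sigma}$. The sum of the kept terms is
\[
\sum_{a,b,c}G_{ab}\,\hat h(-a+c)\hat f(-b-c),\qquad G_{ab}=\hat g(a+b).
\]
The last two matrices have Hilbert--Schmidt norm at most one, so this sum is bounded by the operator norm of $G$. Testing $G$ on two unit vectors amounts to integrating $g$ against a product of two complex eigenfunctions in disjoint variables. Splitting these into real and imaginary parts gives $\|G\|_{\rm op}\le4\rho(g)$. Now average over the colourings and sum over the support sizes.
\finish

\begin{lemma}\label{base}
Let $k\ge1$ be an integer and $\eta>0$. For every $n$ there is a set of at most $\exp(C_{k,\eta}n^k)$ functions on $\T^n$ which contains, for each $BV$ function $u:\T^n\to\{-1,1\}$, a function $g$ with
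\begin{equation}\label{base1}
\|u-g\|_2^2\le\frac{|Du|}{\sqrt{2\pi(k+1)}}+\eta .
\end{equation}
\end{lemma}
\pf {\bf 1.} Let $\mathcal C_J$ consist of the functions $F(z_1,\dots,z_J)$, where $z_i\in\mathcal P_k$, $\|z_i\|_2\le J$, and $F:\R^J\to[-1,1]$ is $J$-Lipschitz. This class has an $\eta$-net in ${\bf L}^2$ with at most $\exp(C_{J,k,\eta}n^k)$ elements. Indeed, one takes each $z_i$ from a fine net of a ball in $\mathcal P_k$, and $F$ from a uniform net on a large ball of $\R^J$. Chebyshev's inequality controls the set where $z$ leaves this ball. As $\eta$ is arbitrary, it is enough to find $J=J(k,\eta)$ such that \eqref{base1} always holds for some $g\in\mathcal C_J$.

Suppose that for each $\nu$ this fails with $J=\nu$, for a function $u_\nu$ on $\T^{n_\nu}$. Since $0\in\mathcal C_\nu$, we have $|Du_\nu|\le\sqrt{2\pi(k+1)}$. Below, limits are taken along a fixed free ultrafilter, and the index $\nu$ is omitted.

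\step2 Let $\mathbf E_j$ be the space of ${\bf L}^2$-bounded sequences $g_\nu\in E_j(\T^{n_\nu})$, with the inner product $\lim\langle\cdot,\cdot\rangle$. Modulo null sequences it is a Hilbert space. For $j>k$, let $\mathbf G_j\subset\mathbf E_j$ be the orthogonal complement of the sequences of reducible functions. Then $\lim\rho(g)=0$ for $g\in\mathbf G_j$. The \emph{generators of weight $j$} are the elements of $\mathbf E_j$ if $1\le j\le k$, and those of $\mathbf G_j$ if $j>k$.

We claim that each element of $\mathbf E_j$ can be approximated, in the seminorm $\lim\|\cdot\|_2$, by polynomials in the generators whose coefficients do not depend on $\nu$ and whose monomials have total weight at most $j$. Such polynomials lie in $\mathcal P_{j^2}$, so by Theorem \ref{known}(a) the approximation then holds in ${\bf L}^4$ as well. The claim is trivial for $j\le k$. For $j>k$ it suffices to treat a sequence of reducible functions, and along the ultrafilter these are of a single type. A function of one variable $x_r$ is a polynomial of degree $\sqrt j$ in $\cos\pi x_r,\sin\pi x_r\in\mathbf E_1$, with bounded and hence convergent coefficients. For a product $f'f''$, normalize so that $\|f'\|_2,\|f''\|_2\le1$, and approximate both factors in ${\bf L}^4$ by induction on $j$. This proves the claim.

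By the claim and Lemma \ref{elem}, there are finitely many generators $z=(z_i)$ of weight at most $k$, finitely many generators $y=(y_1,\dots,y_s)$ of weights $j_a>k$, and a polynomial $F$ such that
\begin{equation}\label{apx}
\lim\|u-F(z,y)\|_2<\eta/4 .
\end{equation}
By the Gram--Schmidt process we may assume $\lim\langle y_a,y_b\rangle=\delta_{ab}$. Since $|u|=1$ and $(z,y)$ is bounded in ${\bf L}^2$, we may replace $F$ in \eqref{apx} by a function in $\mathcal C_c^\infty$ with $|F|\le1$. Put $\lambda_a=\pi^2j_a\ge\pi^2(k+1)$. By Lemma \ref{contr} and Theorem \ref{known}(a),
\begin{equation}\label{gram}
\nabla y_a\cdot\nabla z_i\to0,\qquad
\Theta:=\sum_{a,b}\Big(\frac{\nabla y_a\cdot\nabla y_b}{\sqrt{\lambda_a\lambda_b}}-\delta_{ab}\Big)^2\to0\qquad\text{in }{\bf L}^2 .
\end{equation}
As $\Theta\in\mathcal P_d$ with $d$ independent of $\nu$, also $\nabla\Theta\to0$ in ${\bf L}^2$.

\step3 Let $\varphi\in\mathcal C_c^\infty$ with $|\varphi|\le1$, and set $\bar\varphi(z)=\int\varphi(z,\cdot)\,d\gamma_s$. We show that
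\begin{equation}\label{stein}
\lim\big\langle w,\varphi(z,y)-\bar\varphi(z)\big\rangle\le\frac{\lim|Dw|}{\sqrt{2\pi(k+1)}}\qquad\text{for }w\in\{u,1,-1\}.
\end{equation}
Let $O_t$ be the Ornstein--Uhlenbeck semigroup in the variable $y$, and put $\psi=-\int_0^\infty\nabla_yO_t\varphi\,dt$. This function has bounded derivatives, and Mehler's formula gives
\[
\sum_a(\partial_{y_a}\psi_a-y_a\psi_a)=\varphi-\bar\varphi,\qquad
|\psi|\le\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{1-e^{-2t}}}=\sqrt{\frac\pi2}.
\]
Define the vector field $X=\sum_a\psi_a(z,y)\nabla y_a/\lambda_a$ on the torus. The chain rule, the identity $\Delta y_a=-\lambda_ay_a$ and \eqref{gram} yield
\[
\dv X-\big(\varphi(z,y)-\bar\varphi(z)\big)\to0\ \text{ in }{\bf L}^1,\qquad
|X|^2\le\frac{1+\sqrt\Theta}{2\pi(k+1)}.
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[\theta^2,\infty)$. Since $\Theta,\nabla\Theta\to0$ in ${\bf L}^2$, the convergence above also holds for $\chi(\Theta)X$. The squared length of this field is at most $(1+\theta)/(2\pi(k+1))$. Use it in the definition of $|Dw|$ and let $\theta\to0$ to obtain \eqref{stein}.

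\step4 Write $F=F(z,y)$ and $\bar F=\bar F(z)$. Then
\[
\|u-\bar F\|_2^2=\langle u-\bar F,u-F\rangle+\langle u,F-\bar F\rangle-\langle\bar F,F-\bar F\rangle .
\]
The limit of the first term is at most $\eta/2$ by \eqref{apx}. The second term is bounded by \eqref{stein}. The third tends to zero by \eqref{stein} with $w=\pm1$ and $\varphi=\bar FF$. Hence $g=\bar F(z)$ satisfies \eqref{base1} for infinitely many $\nu$. But $g\in\mathcal C_\nu$ for large $\nu$, a contradiction.
\finish

To let $k$ grow with $n$, we work with random functions and average errors.

\begin{definition}
A field is a measurable map $u:\Omega\times\T^n\to[-1,1]$, where $\Omega$ is a finite probability space. It is a sign field if each $u_\omega$ is a $BV$ function with values $\pm1$. For fields, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to ${\bf L}^2(\Omega\times\T^n)$. For $a\ge0$, set
\[
q(u;a)=\min\big\{\|u-\E[u\,|\,\mathcal A]\|^2~\big|~\mathcal A\text{ is a partition of }\Omega,\ \log\Card\mathcal A\le e^a\big\}.
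\]
Given a set $S$ of coordinates, let $u_{S,a}$ be the field obtained by solving this minimization problem separately on each $S$-slice, with ties broken by a fixed ordering of the partitions. Set $q_S(u;a)=\|u-u_{S,a}\|^2$.
\end{definition}

Equivalently, $\sqrt{q_S(u;a)}$ is the distance from $u$ to the set of those $v$ for which each map $\omega\mapsto v_\omega(\cdot,z)$ takes at most $\exp(e^a)$ values. In particular, it is $1$-Lipschitz in $u$. The function $q_S(u;\cdot)$ is nonincreasing, at most $1$, and eventually zero. Also $q_S(u;a)=\|u\|^2-\|u_{S,a}\|^2$.

\begin{lemma}\label{tail}
Let $n=bm$, let $0<t\le1/b$, and let $S$ be a uniformly random set of $m$ coordinates. For every field $u$ and every $a>0$,
\[
\E_S\,q_S(P_tu;a)\le C\Big(\frac{\log(2m+1)}{t\,b\,a}\Big)^2 .
\]
\end{lemma}
\pf Put $|\alpha|_S=\sum_{i\in S}|\alpha_i|$. Since $\sum_i|\alpha_i|\le|\alpha|^2$,
\[
e^{-2\pi^2t|\alpha|^2}\,\E_S|\alpha|_S^2\le e^{-2\pi^2t|\alpha|^2}\Big(\frac{|\alpha|^2}b+\frac{|\alpha|^4}{b^2}\Big)\le\frac C{(tb)^2}.
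\]
Let $d=a/(2\log(2m+1))$. By Chebyshev's inequality, the part of $P_tu$ with $|\alpha|_S>d$ has mean squared norm at most $C/(tbd)^2$. The slices of the remaining part lie in the unit ball of a space of dimension at most $(2m+1)^d=e^{a/2}$. This ball has a net with at most $\exp(e^a)$ points and radius $3\exp(-e^{a/2})\le C/a$.
\finish

The next lemma rests on a sampling argument of the kind used in one-way communication complexity \cite{KNR}.

\begin{lemma}\label{pair}
Let $v,w$ be fields on the same $\Omega$, in two groups of variables $(y,z)$. Let $A,B\ge1$ and $0<\eta\le1$. Assume that $\omega\mapsto v_\omega(\cdot,z)$ takes at most $e^A$ values for each $z$, and that $\omega\mapsto w_\omega(y,\cdot)$ takes at most $e^B$ values for each $y$. Then there is a partition $\mathcal A$ of $\Omega$ with $\log\Card\mathcal A\le258AB/\eta^2$ such that
\[
\big|\langle v,w-\E[w\,|\,\mathcal A']\rangle\big|\le\eta\qquad\text{for every refinement $\mathcal A'$ of $\mathcal A$.}
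\]
\end{lemma}
\pf Define a pseudometric on $\Omega$ by $d(\omega,\omega')=\max_{\sigma\in\Omega}|\int v_\sigma(w_\omega-w_{\omega'})|$. Let $\Omega_0$ be a maximal subset whose pairwise distances exceed $\eta/2$. Draw $m=\lceil256A/\eta^2\rceil$ independent uniform points $y_1,\dots,y_m$. For fixed $\omega$ and $z$, Hoeffding's maximal inequality gives
\[
\E\max_\sigma\Big|\int v_\sigma w_\omega(y,z)\,dy-\frac1m\sum_iv_\sigma w_\omega(y_i,z)\Big|\le\sqrt{\frac{2\log(2e^A)}m}\le\frac\eta8 .
\]
Call $\omega$ good if the integral in $z$ of this maximum is at most $\eta/4$. Each $\omega$ is good with probability at least $1/2$. Fix the $y_i$ so that at least half of $\Omega_0$ is good.

Two good points with the same functions $w_\omega(y_1,\cdot),\dots,w_\omega(y_m,\cdot)$ are at distance at most $\eta/2$. Therefore $\Card\Omega_0\le2e^{mB}$. Assigning each point of $\Omega$ to a nearest point of $\Omega_0$ gives a partition $\mathcal A$ of the stated size whose cells have diameter at most $\eta$. Finally, $w_\omega-\E[w\,|\,\mathcal A']_\omega$ is an average of differences $w_\omega-w_{\omega'}$ with $d(\omega,\omega')\le\eta$.
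\finish

We end this section with the tensorization lemma. Its first inequality is a form of subadditivity. The second says that when the first is nearly an equality, the best approximations along the two blocks nearly coincide.

\begin{lemma}\label{merge}
Let $u$ be a field, let $S,S'$ be disjoint sets of coordinates, and put $Q(s)=q_S(u;s)+q_{S'}(u;s)$. For each integer $a\ge1$ there is a number $\mathcal D\ge0$ such that
\begin{equation}\label{m1}
\mathcal D+\int_{2a}^\infty q_{S\cup S'}(u;s)\,ds\le\Big(1+\frac4a\Big)\int_a^\infty Q(s)\,ds+C\log(2a)
\end{equation}
and, for all integers $1\le h\le a$,
\begin{equation}\label{m2}
\frac1{2h}\sum_{i=a}^{a+h-1}\|u_{S,i}-u_{S',i}\|^2\le Q(a-h)-Q(a+h)+\frac{\mathcal D}h+3\sqrt{\frac{\mathcal D}h}.
\end{equation}
\end{lemma}
\pf {\bf 1.} For integers $i,j\ge0$, set $v_i=u_{S,i}$ and $w_j=u_{S',j}$. Freeze the variables outside $S\cup S'$. Apply Lemma \ref{pair} to $v_i,w_j$ with $A=e^i$, $B=e^j$ and $\eta=(i+j+1)^{-3}$, choosing the partition into points whenever its size is admissible. There are finitely many partitions, so the choice can be made measurable in the frozen variables. Let $\mathcal A_l$ be the common refinement of the partitions with $i+j\le l$. Then
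\[
\log\Card\mathcal A_l\le258(l+1)^8e^l\le e^{\sigma(l)},\qquad \sigma(l):=l+8\log(l+1)+6 .
\]
Let $W_l$ be the conditional expectation given $\mathcal A_l$, taken for each value of the frozen variables. The $W_l$ are increasing orthogonal projections in ${\bf L}^2(\Omega\times\T^n)$, equal to the identity for large $l$. They satisfy
\begin{equation}\label{m3}
q_{S\cup S'}(u;\sigma(l))\le\|u-W_lu\|^2 .
\end{equation}

\step2 Put $Z_l=W_{l+1}-W_l$. For $l=i+j$, Lemma \ref{pair} gives $|\langle Z_lv_i,Z_lw_j\rangle|\le2(l+1)^{-3}$. In any real Hilbert space,
\[
\|x-y\|^2+\|x-z\|^2+2\langle y,z\rangle=\|x\|^2+\|x-y-z\|^2\ge\|x\|^2 .
\]
Hence
\[
\|Z_{i+j}u\|^2\le\|Z_{i+j}(u-v_i)\|^2+\|Z_{i+j}(u-w_j)\|^2+4(i+j+1)^{-3}.
\]
Sum this over all $i,j\ge r$, where $r\ge0$ is an integer. The left side sums to
\[
T(r):=\sum_{l\ge2r}(l-2r+1)\|Z_lu\|^2=\sum_{l\ge2r}\|u-W_lu\|^2 .
\]
On the right, $\sum_{j\ge r}\|Z_{i+j}(u-v_i)\|^2\le\|u-v_i\|^2-\|W_{2r}(u-v_i)\|^2$, and similarly for $w_j$. Thus
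\begin{equation}\label{m4}
T(r)+\sum_{i\ge r}\Big(\|W_{2r}(u-v_i)\|^2+\|W_{2r}(u-w_i)\|^2\Big)\le\sum_{i\ge r}Q(i)+7 .
\end{equation}
Define $\mathcal D=\sum_{i\ge a}Q(i)+7-T(a)\ge0$. For $l\ge2a$ we have $\sigma(l+1)-\sigma(l)\le1+4/a$, so \eqref{m3} gives
\[
\int_{2a}^\infty q_{S\cup S'}(u;s)\,ds\le\sigma(2a)-2a+\Big(1+\frac4a\Big)T(a).
\]
Since $T(a)+\mathcal D\le\int_a^\infty Q+9$, this proves \eqref{m1}.

\step3 Write $W=W_{2a}$. By \eqref{m4} with $r=a-h$,
\begin{equation}\label{m5}
2h\|u-Wu\|^2\le T(a-h)-T(a)\le hQ(a-h)+\mathcal D .
\end{equation}
Both $v_i$ and $Wu$ are orthogonal projections of $u$. Therefore
\[
\|v_i-Wu\|^2=\|u-Wu\|^2-\|u-v_i\|^2+2\langle Wu,W(u-v_i)\rangle ,
\]
and the same identity holds for $w_i$. Adding the two, we obtain for $a\le i<a+h$
\[
\tfrac12\|v_i-w_i\|^2\le2\|u-Wu\|^2-Q(a+h)+2\|W(u-v_i)\|+2\|W(u-w_i)\| .
\]
By \eqref{m4} with $r=a$ and the Cauchy--Schwarz inequality, the average over $i$ of the last two terms together is at most $2\sqrt{2\mathcal D/h}$. With \eqref{m5}, this proves \eqref{m2}.
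\finish

\section{Sharp estimates of the $\ve$-entropy for a class of BV functions}

We now turn to the class
\[
\mathcal F_{[L,M,V]}=\Big\{u\in{\bf L}^1([0,L]^n)~\Big|~\|u\|_{{\bf L}^\infty}\le M,\ |Du|((0,L)^n)\le V\Big\},
\]
where norms and total variation are taken with respect to Lebesgue measure.

\begin{theorem}\label{main}
For each $\delta\in(0,1)$ there is a constant $K_\delta$ with the following property. Let $L,M,V>0$ and $0<\ve<ML^n/8$, and assume that
\[
\kappa:=\frac{L^2V^2}{2\pi\ve^2}\qquad\text{satisfies}\qquad K_\delta\le\kappa\le\frac n{K_\delta}.
\]
Then
\begin{equation}\label{est}
\Big(\frac n\kappa\Big)^{(1-\delta)\kappa}\le\mathcal H_\ve\Big(\mathcal F_{[L,M,V]}\,\Big|\,{\bf L}^1([0,L]^n)\Big)-\log_2\frac{ML^n}\ve\le\Big(\frac n\kappa\Big)^{(1+\delta)\kappa}.
\end{equation}
The same estimates hold for coverings by closed balls of radius $\ve$.
\end{theorem}

\pf Rescaling the variable and the function preserves $\kappa$ and $ML^n/\ve$. We may thus assume $L=V=1$, so that $\ve=(2\pi\kappa)^{-1/2}$. It suffices to prove \eqref{est} for small $\delta$, with $C\delta$ in place of $\delta$. Put
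\[
\Lambda=\kappa\log(n/\kappa).
\]

\noindent{\it (Upper estimate)} In Steps 1--4 we show that for each $\delta>0$, if $\kappa$ and $n/\kappa$ are large enough in terms of $\delta$, every sign field on $\T^n$ satisfies
\begin{equation}\label{add}
q\big(u;(1+\delta)\Lambda\big)\le\beta+\delta,\qquad\text{where}\quad\beta=\frac{\E|Du|}{\sqrt{2\pi\kappa}}.
\end{equation}
Step 5 turns the additive error into a relative one, and Step 6 passes to $\mathcal F_{[1,M,1]}$.

\step1 Fix $0<\delta<1/2$ and a sequence of triples $(n,\kappa,u)$ with $\kappa\to\infty$ and $n/\kappa\to\infty$. Since $\delta$ and the sequence are arbitrary, \eqref{add} follows once we show that
\begin{equation}\label{goal}
\liminf\big[q(u;(1+2\delta)\Lambda)-\beta\big]\le0 .
\end{equation}
Increase $\kappa$ by a factor at most $1+\delta$ so that $\kappa=k_02^p$, with integers $p$ and $2\le k_0\le C/\delta$. Add at most $n$ dummy variables so that $2^p$ divides $n$. These changes preserve $q(u;\cdot)$ and do not increase $\beta$. They multiply $\Lambda$ by at most $1+\delta+o(1)$, which is harmless as $\delta$ is arbitrary. Passing to a subsequence, we assume that $k_0$ is constant. We may also assume $\beta\le1$.

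For $0\le\ell\le p$, set
\[
k_\ell=k_02^\ell,\qquad m_\ell=k_\ell\,\frac n\kappa,\qquad\Lambda_\ell=k_\ell\log\frac n\kappa .
\]
An $\ell$-block is a set of $m_\ell$ coordinates. For a field $g$ and a uniformly random $\ell$-block $S$, define
\[
\phi_\ell(g;\theta)=\E_S\,q_S(g;\theta\Lambda_\ell),\qquad I_\ell(g;\theta)=\int_\theta^\infty\phi_\ell(g;s)\,ds .
\]
Thus $\phi_p(g;\theta)=q(g;\theta\Lambda)$. If $(S,S')$ is a uniformly random pair of disjoint $\ell$-blocks, then $S\cup S'$ is a uniformly random $(\ell+1)$-block. For $1\le\theta\le2$, averaging \eqref{m1} with $a=\lfloor\theta\Lambda_\ell\rfloor$ gives
\begin{equation}\label{rec}
\frac{\E\,\mathcal D}{2\Lambda_\ell}+I_{\ell+1}(g;\theta)\le\Big(1+\frac C{\Lambda_\ell}\Big)I_\ell(g;\theta)+\frac{C\log\Lambda_\ell}{\Lambda_\ell}.
\end{equation}
Since $\Lambda_\ell=2^\ell\Lambda_0$ and $\Lambda_0\to\infty$, the errors sum to $o(1)$. Hence, uniformly in $g$,
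\begin{equation}\label{mono}
I_{\ell'}(g;\theta)\le(1+o(1))\,I_\ell(g;\theta)+o(1)\qquad(0\le\ell\le\ell'\le p,\ 1\le\theta\le2).
\end{equation}

\step2 Let $\ell$ be fixed. Apply Lemma \ref{base} with $k=k_\ell-1$ to the slices of $u$ along an $\ell$-block. For each $\eta>0$ we eventually have $C_{k,\eta}m_\ell^{k_\ell-1}\le(n/\kappa)^{k_\ell}=e^{\Lambda_\ell}$. The third estimate of Lemma \ref{elem}, with $b=\kappa/k_\ell$, then gives
\begin{equation}\label{start}
\phi_\ell(u;1)\le\frac{\sqrt{k_\ell/\kappa}\;\E|Du|}{\sqrt{2\pi k_\ell}}+o(1)=\beta+o(1).
\end{equation}
Now fix $0<\tau<1$, and set $t=\tau/\kappa$ and $f=P_tu$. By Lemma \ref{elem},
\begin{equation}\label{close}
\|u-f\|^2\le2\,\E\|u-P_tu\|_1\le C\sqrt\tau .
\end{equation}
For fixed $\ell$ we have $k_\ell\log(2m_\ell+1)\sim\Lambda_\ell$. So Lemma \ref{tail} shows that eventually
\begin{equation}\label{decay}
\phi_\ell(P_tg;\theta)\le\frac C{(\tau\theta)^2}\qquad\text{for all fields $g$ and all }\theta>0 .
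\end{equation}

\step3 We next find one field which is close to the best approximation of $f$ along most blocks. Fix an integer $N\ge2$, and put $\zeta=\delta/(4N)$ and $\theta_i=1+i\zeta$ for $0\le i\le2N$. By \eqref{decay}, we may pass to a subsequence along which $I_\ell(f;\theta_i)$ converges for all $\ell$ and $i$. The limits are nonnegative, and nonincreasing in $\ell$ by \eqref{mono}. We can therefore fix $\ell$, independent of $n$, such that eventually
\[
I_\ell(f;\theta_i)-I_{\ell+1}(f;\theta_i)\le\zeta/N^2\qquad(0\le i\le2N).
\]
Since $\phi_\ell(f;\cdot)$ is monotone with values in $[0,1]$, there is an odd $i$ with
\[
\phi_\ell(f;\theta_{i-1})-\phi_\ell(f;\theta_{i+1})\le1/N .
\]
Apply Lemma \ref{merge} to $f$ with $a=\lfloor\theta_i\Lambda_\ell\rfloor$ and $h=\lfloor\zeta\Lambda_\ell\rfloor-1$. Then $\E[Q(a-h)-Q(a+h)]\le2/N$, and \eqref{rec} gives $\E\,\mathcal D/h\le2/N^2+o(1)$. Averaging \eqref{m2}, we find an integer $a'\in[\Lambda_\ell,(1+\delta/2)\Lambda_\ell]$ such that the fields $f_S:=f_{S,a'}$ satisfy
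\[
\E\|f_S-f_{S'}\|^2\le C/N
\]
for a uniformly random pair of disjoint $\ell$-blocks.

The same bound, with a larger $C$, holds for two independent blocks. To see this, compare both with a third block chosen uniformly among those disjoint from them. Consequently the field $g=\E_Sf_S$ satisfies
\begin{equation}\label{common}
\E_S\|f_S-g\|^2\le C/N .
\end{equation}
By convexity and \eqref{start},
\[
\|f-g\|\le\sqrt{\phi_\ell(f;1)}\le\sqrt\beta+\|u-f\|+o(1).
\]
Put $\psi=P_tg$. Since $P_t$ is a contraction, \eqref{close} yields
\begin{equation}\label{upsi}
\|u-\psi\|\le\|u-f\|+\|u-g\|\le\sqrt\beta+C\tau^{1/4}+o(1).
\end{equation}

\step4 We show that $\psi$ has a short description. The field $P_tf_S$ is obtained by smoothing $f_S$ in the variables of $S$ and then averaging over Gaussian shifts of the other variables. Following Maurey's empirical method, replace this average by the mean over $N$ independent shifts. The expected squared error is at most $1/N$, and each $S$-slice of the result takes at most $\exp(Ne^{a'})$ values. Thus $q_S(P_tf_S;a'+\log N)\le1/N$.

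Eventually $a'+\log N\le(1+\delta)\Lambda_\ell$, and then \eqref{common} gives $\phi_\ell(\psi;1+\delta)\le C/N$. By \eqref{decay},
\[
I_\ell(\psi;1+\delta)\le C\int_0^\infty\min\Big\{\frac1N,\frac1{(\tau\theta)^2}\Big\}d\theta\le\frac C{\tau\sqrt N}.
\]
Now use \eqref{mono} with $\ell'=p$:
\[
\delta\,q\big(\psi;(1+2\delta)\Lambda\big)\le I_p(\psi;1+\delta)\le\frac C{\tau\sqrt N}+o(1).
\]
Together with \eqref{upsi}, this shows that along a subsequence
\[
\sqrt{q(u;(1+2\delta)\Lambda)}\le\sqrt\beta+C\tau^{1/4}+C\big(\delta\tau\sqrt N\big)^{-1/2}+o(1).
\]
Choosing $\tau$ small and then $N$ large proves \eqref{goal}, and hence \eqref{add}.

\step5 From now on $0<\delta<1/12$, and $\kappa$ and $n/\kappa$ are large in terms of $\delta$. We claim that every sign field satisfies
\begin{equation}\label{rel}
q\big(u;(1+2\delta)\Lambda\big)\le(1+12\delta)\beta_*,\qquad\text{where}\quad\beta_*=\beta+e^{-\delta\Lambda/4}.
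\end{equation}
If $\beta_*\ge\delta$, this follows from \eqref{add} with $\delta^2$ in place of $\delta$. Otherwise we amplify the error by multiplying independent copies, as in the XOR lemma of complexity theory. Let $N=\lfloor\delta/\beta_*\rfloor$, so that $\delta/2\le N\beta_*\le\delta$ and $N\le e^{\delta\Lambda/4}$. Put $R=e^{(1+\delta)\Lambda}$.

By the pigeonhole principle there is an integer $1\le j\le e^{\delta\Lambda}$ with
\[
q(u;\log(jR))-q(u;\log((j+1)R))\le2e^{-\delta\Lambda}.
\]
Let $v=\E[u\,|\,\mathcal A]$ attain $q_*:=q(u;\log(jR))=1-\|v\|^2$. It suffices to bound $q_*$. If $g$ is a field for which $\omega\mapsto g_\omega$ takes at most $e^R$ values, refine $\mathcal A$ by these values and call the result $\mathcal A'$. Then
\begin{equation}\label{unc}
|\langle g,u-v\rangle|\le\|\E[u\,|\,\mathcal A']-v\|\le2e^{-\delta\Lambda/2}.
\end{equation}
On the product probability space $\Omega^N$, consider the fields
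\[
U(x)=\prod_{i=1}^Nu_{\omega_i}(x+x_i),\qquad U'(x)=\prod_{i=1}^Nv_{\omega_i}(x+x_i).
\]
The mean of $\|U'\|^2$ over all shifts $x_1,\dots,x_N\in\T^n$ is $(1-q_*)^N$. Fix the shifts so that $\|U'\|^2\le e^{-Nq_*}$.

The sign field $U$ has $\E|DU|\le N\,\E|Du|$. By \eqref{add} with $\delta^2$ in place of $\delta$, it has a conditional expectation $\widehat U$ which takes at most $e^R$ values and satisfies $\|\widehat U\|^2\ge1-N\beta_*-\delta^2$. In $\langle\widehat U,U\rangle$, replace the factors $u_{\omega_i}$ by $v_{\omega_i}$ one at a time. With the other $\omega$'s frozen, \eqref{unc} applies to each replacement. Hence
\[
\|\widehat U\|^2=\langle\widehat U,U\rangle\le\langle\widehat U,U'\rangle+2Ne^{-\delta\Lambda/2}
\le\tfrac12\|\widehat U\|^2+\tfrac12e^{-Nq_*}+\tfrac12\delta^2 .
\]
It follows that $e^{-Nq_*}\ge1-N\beta_*-2\delta^2\ge1-(1+4\delta)N\beta_*$. Since $(1+4\delta)N\beta_*\le2\delta$, taking logarithms gives $q_*\le\beta_*(1+4\delta)/(1-2\delta)$. This proves \eqref{rel}.

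\step6 Apply \eqref{rel} with $\kappa'=\big(\frac{1+12\delta}{1-6\delta}\big)^2\kappa$ in place of $\kappa$, and put $\Lambda'=\kappa'\log(n/\kappa')$. Every sign field $w$ then satisfies
\begin{equation}\label{sets}
q(w;a)\le(1-6\delta)\,\ve\,\E|Dw|+\eta,\qquad a:=(1+2\delta)\Lambda',\quad\eta:=2e^{-\delta\Lambda'/4}.
\end{equation}

We first reduce the range of the functions. Let $u\in\mathcal F_{[1,M,1]}$ have median $\mu$, and let $p(s)$ be the measure of $\{u>\mu+s\}$. The coarea formula and Theorem \ref{known}(b) give $\int_0^\infty p\sqrt{\log(1/p)}\,ds\le C$. Hence $p(T)\le C/T$ and, for large $T$,
\[
\int_T^\infty p(s)\,ds\le\frac C{\sqrt{\log T}}.
\]
The same holds below the median. So for $T=\exp(C_\delta\kappa)$, truncating $u-\mu$ at $\pm T$ changes it by at most $\delta\ve$ in ${\bf L}^1$. Thus $u$ lies within $2\delta\ve$ of $\mu'+\mathcal F_{[1,T,1]}$, where $\mu'$ is one of the at most $3M/(\delta\ve)$ multiples of $\delta\ve$ in $[-M,M]$. By \eqref{DN}, the class $\mathcal F_{[1,T,1]}$ contains a $\delta\ve$-net $\mathcal K$ with
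\[
\log\Card\mathcal K\le\big(CnT/(\delta\ve)\big)^n\le\exp(C_\delta n^2).
\]
It remains to cover $\mathcal K$ by balls of radius $(1-3\delta)\ve$. We extend its members to $\T^n$ by reflection. Centres on $\T^n$ are sufficient, since averaging a centre over the reflections does not increase its distance to any member of $\mathcal K$.

Let $\Omega$ be a nonempty subset of $\mathcal K$, and let $u$ be uniformly distributed on $\Omega$. Set
\[
J=\lceil2T/(\delta\ve)\rceil,\qquad h=2T/J,\qquad s_j=-T+(j+\vartheta)h\quad(0\le j<J).
\]
Let $w^j$ equal $1$ on $\{u>s_j\}$ and $-1$ elsewhere. By the coarea formula, we can choose $\vartheta\in(0,1)$ so that $\frac h2\sum_j\E|Dw^j|\le1$. Also $|u-\frac h2\sum_jw^j|\le h$ pointwise. Let $v^j$ attain $q(w^j;a)$. Since $w^j=\pm1$,
\[
\E\|w^j-v^j\|_1=1-\langle w^j,v^j\rangle=q(w^j;a).
\]
The random function $v=\frac h2\sum_jv^j$ takes at most $\exp(Je^a)$ values, and \eqref{sets} gives
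\[
\E\|u-v\|_1\le h+(1-6\delta)\ve+T\eta\le(1-4\delta)\ve .
\]
Here $T\eta\le\delta\ve$ because $\Lambda'/\kappa$ is large. By Markov's inequality, $\exp(Je^a)$ balls of radius $(1-3\delta)\ve$ cover a proportion at least $\delta$ of $\Omega$.

Start with $\Omega=\mathcal K$, and repeat the construction on the part not yet covered. After at most $1+\delta^{-1}\log\Card\mathcal K$ rounds, all of $\mathcal K$ is covered. We obtain a covering of $\mathcal F_{[1,M,1]}$ by balls of radius $\ve$, and
\[
\mathcal H_\ve\big(\mathcal F_{[1,M,1]}\,\big|\,{\bf L}^1\big)-\log_2\frac M\ve\le2Je^a+C_\delta n^2\le e^{(1+C\delta)\Lambda}.
\]
In the last step we used that $a\le(1+C\delta)\Lambda$ and $\log J\le C_\delta\kappa$, and that $\Lambda/\kappa$ and $\Lambda/\log n$ are large. This is the upper estimate in \eqref{est}.

\bigskip
\noindent{\it (Lower estimate)} We use smoothed signs of Gaussian random functions.

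\step1 Set $k=\lfloor\kappa/(1+\delta)^6\rfloor$, $m=\lfloor n/k\rfloor$ and $d=m^k$. For $y\in(0,1)^m$, let
\[
b(y)=(\cos\pi y_1,\dots,\cos\pi y_m),\qquad\sigma(y)=b(y)/|b(y)| .
\]
The Hilbert--Schmidt norm of the derivative satisfies $|\nabla\sigma|^2\le\pi^2(m/|b|^2-1)$, and $\sigma\in{\bf W}^{1,2}$ for $m\ge3$. As $m\to\infty$, $m/|b|^2\to2$ in probability. By convexity, $m/|b|^2$ is at most the average of $3/(b_i^2+b_j^2+b_l^2)$ over distinct $i,j,l$. These variables are integrable and have a common law, so $m/|b|^2$ is uniformly integrable. Hence $\int|\nabla\sigma|^2\le(1+\delta)^2\pi^2$ when $n/\kappa$ is large.

Choose $k$ disjoint groups $x^1,\dots,x^k$ of $m$ coordinates each, and define
\[
\Phi(x)=\sigma(x^1)\otimes\dots\otimes\sigma(x^k)\in\R^d .
\]
The symmetries of the cube give $\int\sigma_i\sigma_j=\delta_{ij}/m$. Therefore
\begin{equation}\label{Phi}
|\Phi|=1,\qquad\int|\nabla\Phi|^2\le(1+\delta)^2\pi^2k,\qquad\int(\xi\cdot\Phi)^2=\frac{|\xi|^2}d\quad(\xi\in\R^d).
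\end{equation}

\step2 Put $\tau=\delta^2/16$, $A=(1+\delta)\ve$ and
\[
u_\xi=A\max\big\{-1,\min\{1,\xi\cdot\Phi/\tau\}\big\}.
\]
Let $\xi$ have law $\gamma_d$. Since $|\Phi|=1$, the variable $\xi\cdot\Phi(x)$ is standard Gaussian and independent of its gradient in $x$. By \eqref{Phi},
\[
\E|Du_\xi|\le A\sqrt{\frac2\pi}\int|\nabla\Phi|\le(1+\delta)^2\ve\sqrt{2\pi k}\le\frac1{1+\delta},\qquad
\E\big[A-\|u_\xi\|_1\big]\le A\tau .
\]
By Markov's inequality, $|Du_\xi|\le1$ with probability at least $\delta/2$, and $\|u_\xi\|_1<(1-\delta/4)A$ with probability at most $\delta/4$. So the set
\[
G=\big\{\xi\in\R^d~\big|~|Du_\xi|\le1,\ \|u_\xi\|_1\ge(1+\delta/2)\ve\big\}
\]
has $\gamma_d(G)\ge\delta/4$.

\step3 Let $\mathcal E\subset{\bf L}^1$ be a closed set of diameter at most $2\ve$, and let $B=\{\xi\in G\,|\,u_\xi\in\mathcal E\}$. For $\xi,\xi'\in B$, the identity $u_{-\xi'}=-u_{\xi'}$ and \eqref{Phi} give
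\[
\delta\ve\le2\|u_\xi\|_1-\|u_\xi-u_{\xi'}\|_1\le\|u_\xi-u_{-\xi'}\|_1\le\frac{2\ve}{\tau\sqrt d}\,|\xi+\xi'| .
\]
Thus $B$ and $-B$ are at distance at least $\delta\tau\sqrt d/2$. By Theorem \ref{known}(c), $\gamma_d(B)\le\exp(-\delta^2\tau^2d/32)$. Covering the family $\{u_\xi\,|\,\xi\in G\}$ therefore takes at least $\frac\delta4\exp(\delta^2\tau^2d/32)$ sets of diameter at most $2\ve$.

Finally, translate this family by the constants $7j\ve$, where $j\in\Z$ and $|7j\ve|\le M-2\ve$. There are at least $M/(10\ve)$ translates. They all lie in $\mathcal F_{[1,M,1]}$, and any two of them are at distance at least $3\ve$. Consequently
\[
\mathcal H_\ve\big(\mathcal F_{[1,M,1]}\,\big|\,{\bf L}^1\big)-\log_2\frac M\ve\ge c\,\delta^6\Big\lfloor\frac nk\Big\rfloor^k-\log_2\frac{40}\delta\ge e^{(1-C\delta)\Lambda}
\]
when $\kappa$ and $n/\kappa$ are large. This is the lower estimate in \eqref{est}.
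\finish

\end{document}
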